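# BANDELET APPROXIMATION AND COMPRESSION OF BLURRED IMAGES WITH BESOV EDGES IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Pennec and Mallat proved that a possibly blurred planar image, of class $\mathbf C^r$ outside finitely many nontangential $\mathbf C^r$ edges, is approximated from $M$ bandelet parameters with squared error $O(M^{-r})$. We obtain this rate under Besov assumptions, in a best orthonormal basis of $\mathbf L^2(\mathbb R^d)$, for all $d\ge2$, $r\ge1/(d-1)$, and $\tau>1/(r+1)$. The edges are finitely many Lipschitz graphs of class $B^{(d-1)r}_{\tau,\infty}$, which may meet in any way. The pieces are restrictions of bounded, compactly supported functions in $B^{dr/2}_{2\tau,\infty}$. The blur has unknown width, and its Fourier transform satisfies symbol estimates with decay of order $dr/2$. On this class a bandelet coder with $R$ bits reaches the Kolmogorov rate $R^{-r}$, with no logarithmic loss. The condition on $\tau$ is sharp. Given upper bounds on $r$ and on the number of edges, the basis and the code are computed in polynomial time from the wavelet coefficients of the image and precomputed tables.

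**Key words.** bandelets, Besov spaces, best basis, nonlinear approximation, Kolmogorov entropy

**AMS subject classifications.** 41A25, 41A46, 42C40

## 1. Introduction.

A single edge, however regular, limits the $M$-term wavelet approximation of a planar image to a squared $\mathbf L^2$ error of order $M^{-1}$. Le Pennec and Mallat [11, Theorem 4.3] showed that a frame adapted to the edges gives $\|f-f_M\|^2\le CM^{-r}$, uniformly in the width of an unknown blur. They assume that the pieces, the edges, and the kernel are $\mathbf C^r$, and that no two edges are tangent.

Nonlinear approximation usually needs much less than Hölder regularity. A bounded function on an interval is approximated in $\mathbf L^1$ at the rate $M^{-r}$ once it has $r$ derivatives in $\mathbf L^\tau$, in the Besov sense, for some $\tau>1/(r+1)$. This paper proves that such regularity suffices for the Lipschitz edges of a blurred image, with a corresponding relaxation for the pieces. The result holds in every dimension $d\geq2$ and for arbitrary intersections of the edges.

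Section 2 defines the image class and compares it with earlier work. Section 3 builds local orthogonal transforms of wavelet coefficients from *translates* of filtered piecewise polynomials. Their span absorbs the unknown kernel, so that blurred junctions need no separate analysis. Section 4 proves the main theorem: for $r\ge1/(d-1)$ and $\tau>1/(r+1)$, thresholding in a best basis gives the rate $M^{-r}$ on this class. One dictionary serves for all these values of $r$. The search takes polynomial time when $r$ and the number of edges have known upper bounds.

Section 5 shows that the same bound holds when parameters are replaced by bits. Section 6 proves that this coding rate is optimal, and that the estimates of both theorems fail when $\tau\le1/(r+1)$.

## 2. Geometric image model.

Let $\Delta_tv=v(\cdot+t)-v$. For $a>0$ and $0<\theta\le\infty$, the seminorm of the Besov space $B^a_{\theta,\infty}(\mathbb R^D)$ is
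$$|v|_{a,\theta}=\sup_{t\ne0}|t|^{-a}\,\|\Delta_t^{\lfloor a\rfloor+1}v\|_\theta .$$
Fix $d\ge2$, $r\ge1/(d-1)$, $0<\tau\le\infty$, an integer $G\ge1$, and constants $A,A_0,A_1,\ldots\ge1$. Throughout, $\alpha=dr/2$. In the plane, $\alpha=r$.

**DEFINITION 2.1.** *The class $\mathcal G(r,\tau)$ consists of the real functions on $\mathbb R^d$ of the form*
$$f=\tilde f\star h,\qquad \tilde f=\sum_{\omega\in\{0,1\}^G}u_\omega\mathbf 1_{\Lambda_\omega},\qquad \Lambda_\omega=\{x:\mathbf 1_{H_\gamma}(x)=\omega_\gamma,\ 1\le\gamma\le G\},$$
*with the following properties.*

- *Each $H_\gamma$ is the set $\{z<c_\gamma(y)\}$ in its own Cartesian coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$. The function $c_\gamma$ is $A$-Lipschitz, is supported in $[-A,A]^{d-1}$, and satisfies $|c_\gamma|_{(d-1)r,\tau}\le A$. Its graph is the edge $\mathcal C_\gamma$.*
- *Each piece $u_\omega$ is supported in $[-2,2]^d$, with $\|u_\omega\|_\infty\le A$ and $|u_\omega|_{\alpha,2\tau}\le A$.*
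- *The kernel $h$ is a real tempered distribution with a smooth Fourier transform. For some $s\in[0,1]$ and all multi-indices $\nu$,*
$$|\partial^\nu\hat h(\xi)|\le A_{|\nu|}\Big(s+\frac1{1+|\xi|}\Big)^{|\nu|}(1+s|\xi|)^{-\alpha}.\tag{2.1}$$

Condition (2.1) holds for the Dirac mass, with $s=0$. It holds for $h=s^{-d}h_1(\cdot/s)$, with constants independent of $s$, if $h_1$ is a Gaussian or a compactly supported $\mathbf C^\alpha$ function. In both cases the Fourier transform of $x^\nu h_1$ is $O((1+|\xi|)^{-\alpha})$.

By Hölder's inequality the class grows as $\tau$ decreases, up to a change of $A$. Small values of $\tau$ allow edges with a dense set of corners. For example, let $d=2$ and $r>1$, let $\chi$ be a smooth cutoff, and let $(y_i)$ be any bounded sequence. The functions $\chi(y)|y-y_i|$ have bounded seminorms $|\cdot|_{r,\tau}$ for $\tau=\min(1,1/(r-1))$. Since $r\tau>1$, the edge $c(y)=\chi(y)\sum_ii^{-r}|y-y_i|$ is admissible, with $\tau>1/(r+1)$.

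The $\mathbf C^r$ geometrically regular images of [11], with $r>1$, belong to $\mathcal G(r,\infty)$ for $d=2$ and suitable constants. Here we extend the sharp image by zero and count the sides of the unit square among its edges. Indeed, nontangential edges, completed by a few straight rays, cut a small disc around any point into sectors, each of which is locally an intersection of two sets $H_\gamma$. Whitney's theorem extends the image from each sector, and a finite partition of unity gives the required form. Unlike [11], we regard the blurred image as given on the whole space, and we measure the error there.

Curvelets [2] nearly reach the rate $M^{-2}$ for planar $\mathbf C^2$ images, and shearlets [10] treat three-dimensional Hölder models of order at most two. Among adaptive methods, Donoho's wedgelets [7] introduced edge approximation on optimized quadtrees. The surflets of Chandrasekaran, Wakin, Baron, and Baraniuk [3] treat one unblurred Hölder edge in any dimension. Their coder is optimal for constant pieces and nearly optimal for smooth ones. Petersen and Voigtlaender [16] obtain optimal exponents with neural networks, again for unblurred Hölder models.

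For blurred images, the closest result is that of Mallat and Peyré [12], which is used for estimation in [8]. They replace the frames of [11] by orthonormal bases and obtain $M^{-r}$ in polynomial time. They keep the planar Hölder model, the nontangency condition, and a bound on $r$ by the number of vanishing moments. The coding bounds of [11, 12] lose a power of $\log R$.

The index $1/(r+1)$ is classical for the approximation of a single function [1, 4]. Mirebeau and Cohen [14] point out its role in the polygonal approximation of an edge when $r=2$. Our aim is to reach every larger index from $f$ alone, without access to its edges, pieces, or kernel.

## 3. Approximation in orthonormal bandelet blocks.

### 3.1. Local geometry and bandelet blocks.

We start from the separable Meyer basis of $\mathbf L^2(\mathbb R^d)$ [13]. It is a union of *subbands*
$$\{\psi_{\delta,x}=\delta^{-d/2}\psi((\cdot-x)/\delta)\}_{x\in\delta\mathbb Z^d}.$$
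There is one scaling subband, with $\delta=1$, and there are $2^d-1$ wavelet subbands for each $\delta\in\{1,\frac12,\frac14,\ldots\}$. Each $\psi$ is a real Schwartz function with spectrum in $\Xi=[-8\pi/3,8\pi/3]^d$. For a wavelet, $\hat\psi$ vanishes near the origin.

Fix an even, nonnegative $\varphi\in\mathbf C^\infty$ of integral one, supported in $[-\frac1{8d},\frac1{8d}]^d$. Then $\hat\varphi\ge1/2$ on $\Xi$. Let $\Phi=\nabla^2\varphi$ be its Laplacian, and put $\Phi_\delta=\delta^{-d}\Phi(\cdot/\delta)$.

Dyadic cubes are half-open. If $Q$ has side $\ell$ and center $x_Q$, then $3Q$ is the closed concentric cube of side $3\ell$. The *local coefficients* of a polynomial on $Q$ are its coefficients in the variable $(x-x_Q)/\ell$.

**DEFINITION 3.1.** *A block consists of a subband, a dyadic cube $Q$ of side between $\delta$ and $1$, and a geometry. A geometry consists of positive integers $p,m,L$ and polynomials $\pi_1,\ldots,\pi_p$ of degree at most $p$. For $\omega\in\{0,1\}^p$, let $\Pi_\omega$ be the set where $\mathbf 1_{\{\pi_\gamma>0\}}=\omega_\gamma$ for all $\gamma$. The space $V_Q\subset\ell^2(Q\cap\delta\mathbb Z^d)$ is spanned by the vectors*
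$$x\longmapsto\big(\Phi_\delta\star[(\cdot)^\nu\mathbf 1_{\Pi_\omega}]\big)(x-\delta i/m),\qquad \omega\in\{0,1\}^p,\quad|\nu|\le p,\quad i\in\mathbb Z^d,\ |i|_\infty\le L.\tag{3.1}$$

Apply the Gram–Schmidt process to the vectors (3.1) in a fixed order, followed by the canonical vectors, and omit dependent vectors. This gives an orthonormal basis of $\ell^2(Q\cap\delta\mathbb Z^d)$ whose first $\dim V_Q$ elements span $V_Q$. Each element $(a_x)$ defines a *bandelet* $\sum_xa_x\psi_{\delta,x}$. These Schwartz functions form an orthonormal basis of the span of the wavelets in the block. A block is described by $p\binom{p+d}d+4$ parameters: the local coefficients, the address of the subband and cube, and $p,m,L$.

The use of local orthogonal transforms inside subbands is due to [12]. Filtering a polynomial edge model is related to the surfprints of [3]. The translations in (3.1) are what allows us to treat a general blur and general intersections.

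### 3.2. Bandelet approximation in blocks.

Until the end of section 5, and in the appendices, $f\in\mathcal G(r,\tau)$ with $\tau>1/(r+1)$. Decreasing $\tau$ if necessary, we assume $\tau\le1$. Put
$$\kappa=(r+1)\tau-1>0,\qquad p_*=\max(G,\lceil d^2r\rceil),$$
and fix $q\in(1,2]$ so close to $1$ that
$$\kappa':=r\tau+\tau/q-1>0,\qquad r\tau(q-1)\le\kappa/(d-1).\tag{3.2}$$
Constants $C$ and small exponents $\epsilon>0$ may change from line to line. They depend only on $d,r,\tau,G,A,(A_i)$ and on any indicated subscript.

In a subband of scale $\delta$, let $\rho$ be the smallest power of two with $\rho\ge\max(s,\delta)$, and put $n=\rho/\delta$. The coefficients of $f$ form the sequence $W\tilde f$, where
$$Wg(x)=\langle g\star h,\psi_{\delta,x}\rangle=\delta^{d/2}\,g\star K(x),\qquad \hat K(\xi)=\hat h(\xi)\overline{\hat\psi(\delta\xi)}.$$
By (2.1),
$$\operatorname{supp}\hat K\subset\delta^{-1}\Xi,\qquad\|\partial^\nu\hat K\|_\infty\le C_\nu\,n^{-\alpha}\rho^{|\nu|}.\tag{3.3}$$

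Let $E_q(v,I)$ be the distance in $\mathbf L^q(I)$ from $v$ to the polynomials of degree at most $p_*$. For $Q$ of side $\ell$, let $I_{Q,\gamma}$ be the cube of side $3\sqrt d\,\ell$ in the $y$ coordinates of $H_\gamma$, centered at the projection of $x_Q$. It contains the projection of $3Q$. Define
$$e(Q)=\sum_{\gamma:\ \mathcal C_\gamma\cap3Q\ne\emptyset}E_q(c_\gamma,I_{Q,\gamma})^q+\sum_\omega E_2(u_\omega,3Q)^2 .$$

**THEOREM 3.2.** *Fix a wavelet subband, a power of two $m\ge4$, and $\eta>0$. For a dyadic cube $Q$ of side $\ell\in[m\rho,1]$, let $\sigma_Q$ be the largest power of two not exceeding $\min(1,(\eta\ell^{1-d})^{1/q})$. Each such cube has a geometry with parameters $(p_*,m,m^2n)$ and local coefficients in $[-1,1]\cap\sigma_Q\mathbb Z$ such that $\dim V_Q\le C(m^2n)^d$ and, for every disjoint family of these cubes and every $B>0$,*
$$\sum_Q\operatorname{dist}(W\tilde f|_Q,V_Q)^2\le C_B\,n^{-2\alpha}\Big(\delta m^{-B}+\delta^{1-q}\sum_Q(e(Q)+\eta)\Big).\tag{3.4}$$

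*Proof of Theorem* 3.2. We measure energy near the scale $\delta$ with the norm
$$\|g\|_{(\delta)}^2=\int|\hat g(\xi)|^2\min(|\delta\xi|^2,|\delta\xi|^{-2})\,d\xi\le C\|g\|^2 .$$
The first lemma, proved in Appendix A.1, shows in particular that a layer much thinner than $\delta$ has little energy at this scale.

**LEMMA 3.3.** (a) *We have $\|\tilde f\|_{(\delta)}^2\le C\delta$ and $\|u_\omega\|_{(\delta)}^2\le C\delta$.*

(b) *Suppose that $|g|\le1$, that $g$ has bounded support, and that in some Cartesian coordinates each set $\{z:g(y,z)\ne0\}$ has measure at most $a(y)$. Then $\|g\|_{(\delta)}^2\le C\delta^{1-q}\int a(y)^q\,dy$.*

The second lemma, proved in Appendix A.2, replaces $K$ by finitely many translates of $\Phi_\delta$.

**LEMMA 3.4.** *There is a real measure $K^\sharp$ on $(\delta/m)\mathbb Z^d\cap[-m\rho/2,m\rho/2]^d$ such that the sequence $W'g(x)=\delta^{d/2}\,g\star\Phi_\delta\star K^\sharp(x)$ satisfies, for all $g\in\mathbf L^2$ and $B>0$,*
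$$\|Wg\|+\|W'g\|\le Cn^{-\alpha}\|g\|_{(\delta)},\qquad\|(W-W')g\|\le C_B\,n^{-\alpha}m^{-B}\|g\|_{(\delta)}.$$
*The value $W'g(x)$ depends only on the restriction of $g$ to $x+[-m\rho,m\rho]^d$.*

We now choose the geometry. Suppose that $\mathcal C_\gamma$ meets $3Q$, and let $c_{Q,\gamma}$ be the polynomial attaining $E_q(c_\gamma,I_{Q,\gamma})$. Comparison with a constant and equivalence of norms on polynomials give $|c_{Q,\gamma}-c_\gamma|\le C\ell$ on $I_{Q,\gamma}$. Hence $|c_{Q,\gamma}(y)-z|\le C$ on $3Q$. For a fixed large $C_0$, the polynomial $(c_{Q,\gamma}(y)-z)/C_0$ therefore has local coefficients in $[-1,1]$. Round them toward zero to multiples of $\sigma_Q$, and call the result $\pi_\gamma$. A point of $3Q$ where $\mathbf 1_{\{\pi_\gamma>0\}}\ne\mathbf 1_{H_\gamma}$ then satisfies
$$|z-c_\gamma(y)|\le|c_{Q,\gamma}(y)-c_\gamma(y)|+C\sigma_Q.\tag{3.5}$$
If $\mathcal C_\gamma$ misses $3Q$, take $\pi_\gamma=1$ or $-1$ according as $3Q$ lies inside or outside $H_\gamma$. Take $\pi_\gamma=1$ for $\gamma>G$, and index the sets $\Pi_\omega$ by the first $G$ signs.

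Let $\bar u_\omega$ attain $E_2(u_\omega,3Q)$, and put $F_Q=\sum_\omega\bar u_\omega\mathbf 1_{\Pi_\omega}$. By (3.1), $W'F_Q|_Q\in V_Q$. The remainder $g_Q=(\tilde f-F_Q)\mathbf 1_{3Q}$ is
$$g_Q=\mathbf 1_{3Q}\sum_\omega u_\omega(\mathbf 1_{\Lambda_\omega}-\mathbf 1_{\Pi_\omega})+\mathbf 1_{3Q}\sum_\omega(u_\omega-\bar u_\omega)\mathbf 1_{\Pi_\omega}.$$
The first term is a sum of at most $G$ functions bounded by $2A$, each supported in one layer (3.5). The second has squared norm at most $e(Q)$. Since $\ell^{d-1}\sigma_Q^q\le\eta$, Lemma 3.3(b) gives
$$\|g_Q\|_{(\delta)}^2\le C\delta^{1-q}(e(Q)+\eta).$$
Because $\ell\ge m\rho$, on $Q$ we have $W\tilde f=W'F_Q+W'g_Q+(W-W')\tilde f$. Summing over $Q$ and applying Lemmas 3.3(a) and 3.4 proves (3.4). The dimension bound follows by counting the vectors (3.1). □

## 4. Bandelet dictionaries and approximations.

### 4.1. Best bandelet basis.

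Let $0<T\le1/2$ and $P\in\mathbb N\cup\{\infty\}$. A block is *admissible* if

- $\delta\ge T^2$ and $Q\subset[-3,3)^d$;
- $p,m,L\le T^{-2}$ and $p\le P$;
- the local coefficients lie in $[-1,1]\cap\sigma\mathbb Z$ for a power of two $\sigma\in[T^2/2,1]$.

Choose admissible blocks whose cubes are disjoint within each subband, and replace their wavelets by bandelets. The resulting orthonormal bases of $\mathbf L^2(\mathbb R^d)$ form a finite dictionary $\mathcal D_{T,P}$. The dictionary $\mathcal D_{T,\infty}$ depends only on $T$ and $d$.

For $\mathcal B\in\mathcal D_{T,P}$, let $f_M$ be the sum of the terms $\langle f,b\rangle b$ with $b\in\mathcal B$ and $|\langle f,b\rangle|>T$. Here $M$ is the number of these terms plus the number $M_G$ of block parameters. As in [11], a *best basis* minimizes
$$\mathcal L(f,T,\mathcal B)=\|f-f_M\|^2+T^2M=\sum_{b\in\mathcal B}\min(|\langle f,b\rangle|^2,T^2)+T^2M_G.\tag{4.1}$$

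The cost is additive, so the bottom-up search of [5, 7] applies. The optimal cost of a cube is the smaller of its best cost as one block and the sum of the optimal costs of its children. A cube of side $\delta$ costs $\min(|W\tilde f(x)|^2,T^2)$, where $x$ is its lattice point.

For finite $P$ there are $T^{-O(1)}$ admissible blocks, each with at most $T^{-2d}$ points. Their orthogonal matrices do not depend on $f$, and we regard them as precomputed. Given the wavelet coefficients of $f$, the search thus takes $T^{-O(1)}$ arithmetic operations. The exponent depends only on $d$ and $P$. It is large, and no practical efficiency is claimed.

### 4.2. Approximation in a best basis.

**THEOREM 4.1.** *Let $d\ge2$, $r\ge1/(d-1)$, and $\tau>1/(r+1)$. There is a constant $C$, depending only on $d,r,\tau,G,A,(A_i)$, with the following property. For all $f\in\mathcal G(r,\tau)$, $0<T\le1/2$, and $p_*\le P\le\infty$, thresholding in a best basis of $\mathcal D_{T,P}$ gives*
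$$\|f-f_M\|^2+T^2M\le C\,T^{2r/(r+1)}.\tag{4.2}$$
*In particular, $M\le CT^{-2/(r+1)}$ and $\|f-f_M\|^2\le C^{r+1}M^{-r}$.*

The constant depends neither on the blur width nor on the relative positions of the edges.

*Proof of Theorem* 4.1. Put $\mu=T^{-2/(r+1)}$, so that $T^2\mu=\mu^{-r}$. It suffices to exhibit a basis with $\mathcal L\le C\mu^{-r}$. The wavelet basis has $\mathcal L\le\|f\|^2\le C$, so we may assume that $T$ is small. Attach to each subband the numbers
$$\lambda=\mu^rn^{-2\alpha}\delta,\qquad\zeta=\mu\delta^d,\qquad\bar\zeta=\min(\zeta,\zeta^{-1}).$$
When $\delta$ is halved, $\lambda$ is at least halved and $\zeta$ is divided by $2^d$. Hence, summing over subbands,
$$\sum_{\lambda\le1}\lambda+\sum_{\lambda>1}(\lambda^{-\epsilon}+\bar\zeta^{\,\epsilon})\le C.\tag{4.3}$$
By Lemmas 3.3 and 3.4, a wavelet subband has energy
$$\|W\tilde f\|^2\le C\mu^{-r}\lambda.\tag{4.4}$$
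If $\lambda\le1$ we use no block, and (4.4) bounds the cost. We shall show that a wavelet subband with $\lambda>1$ can be given the cost $C\mu^{-r}(\lambda^{-\epsilon}+\bar\zeta^{\,\epsilon})$, and that the scaling subband costs at most $C\mu^{-r}$. By (4.3), this proves the theorem.

Two lemmas are needed, and they are proved in Appendix B. An *edge cube* is a dyadic cube $Q\subset[-3,3)^d$ of side at most $1$ such that $3Q$ meets an edge.

**LEMMA 4.2.** *For every real $N\ge1$, at most $CN$ edge cubes have side greater than $N^{-1/(d-1)}$ or satisfy $e(Q)>N^{-rq-1}$.*

**LEMMA 4.3.** (a) *In a wavelet subband, $\sum_x|Wu_\omega(x)|^{2\tau}\le C\delta^{d\kappa}$.*

(b) *In any subband, if $g$ is supported in $[-2,2]^d$, $X\ge4$, and $B>0$, then*
$$\sum_{|x|_\infty\ge X}|Wg(x)|^2\le C_B\,\delta^{2\alpha}X^{-B}\|g\|^2 .$$

Let $X_0=\lceil4\max(1,\zeta)^{1/(2d)}\rceil$, and let $Y$ be the number of lattice points in $[-X_0,X_0)^d$. Since $\delta^{2\alpha}=\mu^{-r}\zeta^r$, for $B$ large we have
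$$Y\le C\mu\,\zeta^{-1}\max(1,\zeta)^{1/2},\qquad\delta^{2\alpha}X_0^{-B}\le\mu^{-r}\bar\zeta^{\,r}.\tag{4.5}$$
In the scaling subband $\zeta=\mu$, so its cost is at most $T^2Y+CX_0^{-B}\le C\mu^{-r}$.

*Choice of parameters.* Fix a wavelet subband with $\lambda>1$. Let $\beta=(1+1/q)/2$, so that $1/q<\beta<1$. Put
$$N=(\lambda^\beta/\delta)^{1/r},\qquad\eta=N^{-rq-1},$$
and let $m$ be the smallest power of two with $m\ge4\lambda^{(1-\beta)/(4dr)}$. Since $2\alpha=dr$, we have $Nn^d=\mu\lambda^{-(1-\beta)/r}$. Thus $1\le N\le\mu$ and
$$N(m^2n)^d\le C\mu\lambda^{-\epsilon}.\tag{4.6}$$
Moreover, for $B$ large,
$$n^{-2\alpha}(\delta m^{-B}+\delta^{1-q}N\eta)=\mu^{-r}(\lambda m^{-B}+\lambda^{1-\beta q})\le C\mu^{-r}\lambda^{-\epsilon}.\tag{4.7}$$
It is the inequality $q>1$ that permits a gain in both (4.6) and (4.7), and thereby avoids a logarithm in the sum over scales.

The geometries of Theorem 3.2 are admissible. Indeed, $\delta>\mu^{-r}\ge T^2$, and $\eta^{1/q}\ge\mu^{-r-1}=T^2$. Also $m^2n\le C\mu^{1/d}\le T^{-2}$ and $p_*\le T^{-2}$ for small $T$.

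*Segmentation.* Start from the unit cubes of $[-3,3)^d$. Recursively split a cube into its $2^d$ children whenever it is one of the cubes counted in Lemma 4.2. The resulting forest has at most $CN$ nodes. Every leaf that is an edge cube has $e(Q)\le\eta$. We distinguish three kinds of lattice points.

- *Block points* lie in leaves that are edge cubes of side at least $m\rho$. These leaves become blocks, with the geometries of Theorem 3.2.
- *Exceptional points* lie in the split cubes of side $m\rho$ if $m\rho\le1$, and in $[-3m\rho,3m\rho)^d$ if $m\rho>1$.
- All other points are *regular*.

*Block points and exceptional points.* There are at most $CN$ blocks and at most $CN(mn)^d$ exceptional points. Let $J$ be the number of exceptional points plus $\sum_Q\dim V_Q$ plus the number of block parameters. By (4.6), (4.7), and Theorem 3.2,
$$J\le C\mu\lambda^{-\epsilon},\qquad\sum_Q\operatorname{dist}(W\tilde f|_Q,V_Q)^2\le C\mu^{-r}\lambda^{-\epsilon}.\tag{4.8}$$
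The contribution of these points and parameters to (4.1) is at most $T^2J$ plus the second quantity in (4.8). It is therefore at most $C\mu^{-r}\lambda^{-\epsilon}$.

*Regular points.* For a regular point $x$ there is an index $\omega(x)$ such that $\tilde f=u_{\omega(x)}$ almost everywhere on $x+[-m\rho,m\rho]^d$. If $x\in[-3,3)^d$, this neighborhood lies in $3Q$ for a leaf $Q$ that is not an edge cube. Otherwise it meets $[-2,2]^d$ in a null set. Hence $W'(\tilde f-u_{\omega(x)})(x)=0$. Put $v(x)=Wu_{\omega(x)}(x)$. Lemmas 3.3 and 3.4 and (4.7) give
$$\sum_{x\text{ regular}}|W\tilde f(x)-v(x)|^2\le\sum_\omega\|(W-W')(\tilde f-u_\omega)\|^2\le C\mu^{-r}\lambda^{-\epsilon}.\tag{4.9}$$
By Lemma 4.3(a),
$$Z:=\sum_{x\text{ regular}}|v(x)/T|^{2\tau}\le C\mu^{(r+1)\tau}\delta^{d\kappa}=C\mu\zeta^\kappa.\tag{4.10}$$
Using Lemma 4.3(b) outside $[-X_0,X_0)^d$, and then (4.5) and (4.10), we get
$$\sum_{x\text{ regular}}\min(|v(x)|^2,T^2)\le T^2\min(Y,Z)+C\mu^{-r}\bar\zeta^{\,r}\le C\mu^{-r}\bar\zeta^{\,\epsilon}.\tag{4.11}$$
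Finally, $\min((a+a')^2,T^2)\le2\min(a^2,T^2)+2a'^2$. By (4.9) and (4.11), the regular points cost at most $C\mu^{-r}(\lambda^{-\epsilon}+\bar\zeta^{\,\epsilon})$, as required. □

## 5. Image compression.

Writing each parameter with $O(|\log T|)$ bits would lose a factor $(\log R)^r$. To avoid this, we code positions by trees, as in [4], and predict each edge polynomial from its parent, as in [3]. An integer $k$ is written with $O(\log(2+|k|))$ bits in a fixed prefix code [9]. The decoder knows $T$ and $P$.

For each subband with $\delta\ge T^2$, a code word contains a header with integers $X\ge0$ and $p,m,L\ge1$, all at most $T^{-2}$, with $p\le P$. Each unit cube of $[-X,X)^d$ is then the root of a tree of dyadic cubes of side at least $\delta$. Two bits say whether a node is

- split into its children;
- a *zero leaf*, which carries no coefficient;
- a *wavelet leaf*, of side $\delta$, which carries one wavelet coefficient;
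- a *block leaf*, contained in $[-3,3)^d$, which carries the coefficients of its first $\dim V_Q$ bandelets.

A coefficient is sent as an integer $k$ with $|k|\le T^{-2}$ and is decoded as $kT$. Coefficients that are not sent are set to zero.

Every node also has a *label*. It consists of a power of two $\sigma\in[T^2/2,1]$ and $p$ polynomials of degree at most $p$, with local coefficients in $[-1,1]\cap\sigma\mathbb Z$. The label and the header give the geometry of a block leaf. One bit says whether the label is trivial, meaning that $\sigma=1$ and all polynomials equal $1$.

For a nontrivial label, let $(\sigma',\pi'_1,\ldots,\pi'_p)$ be the label of the parent, taken to be trivial at a root. We send the integer $\log_2(\sigma/\sigma')$. For each $\gamma$ we send either a flag saying that $\pi_\gamma=1$ or $\pi_\gamma=-1$, or a third flag followed by the integer vector
$$\pi_\gamma/\sigma-\operatorname{round}(\pi'_\gamma/\sigma).\tag{5.1}$$
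Both polynomials are expressed here by their local coefficients on the child.

Let $R$ be the length of a code word and $f_R$ the decoded function. The encoder minimizes $\|f-f_R\|^2+T^2R$. For a fixed header, the best cost below a labeled node is obtained from the best costs of its children, by minimizing separately over the label of each child. For finite $P$ there are $T^{-O(1)}$ headers, cubes, labels, and coefficient values. Encoding then takes $T^{-O(1)}$ operations in the model of section 4.1.

**THEOREM 5.1.** *Under the hypotheses of Theorem 4.1, the encoder satisfies*
$$\|f-f_R\|^2+T^2R\le C\,T^{2r/(r+1)}.\tag{5.2}$$
*In particular, $\|f-f_R\|^2\le C^{r+1}R^{-r}$.*

*Proof of Theorem* 5.1. We exhibit a code word with $O(\mu)$ bits and distortion $O(\mu^{-r})$, in the notation of section 4.2. If $T$ is bounded below, take $X=0$ in every subband. Otherwise assume that $T$ is small. All the integers $k$ and $X$ used below are then at most $T^{-2}$ in absolute value.

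There are $O(\log\mu)$ headers, each of $O(\log\mu)$ bits. In wavelet subbands with $\lambda\le1$ take $X=0$. In the scaling subband take $X=X_0$, and send its $O(\mu^{1/2})$ rounded coefficients with $O(\log\mu)$ bits each. These subbands, together with those of scale below $T^2$, contribute $O(\mu^{-r})$ to the distortion.

Consider a wavelet subband with $\lambda>1$, and take $X=\max(X_0,\lceil3m\rho\rceil)$. Keep the nodes of the segmentation that have side at least $m\rho$, with the same blocks. Let $\mathcal K$ be the set of regular points of $[-X_0,X_0)^d$ with $|v(x)|>T$, so that $\#\mathcal K\le\min(Y,Z)$. Split further until every exceptional point and every point of $\mathcal K$ is a wavelet leaf. The remaining leaves are zero leaves.

In blocks and at exceptional points, send the coefficients of $f$ rounded to multiples of $T$. On $\mathcal K$, send the rounded values of $v$. By (4.8), (4.9), and (4.11), the distortion in the subband is at most $C\mu^{-r}(\lambda^{-\epsilon}+\bar\zeta^{\,\epsilon})$.

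To count bits, fix a small $\vartheta\in(0,1)$. For $\theta>0$ and any $k$ real numbers, Hölder's inequality gives
$$\sum_{i\le k}\log(2+|a_i|)\le C_{\theta,\vartheta}\Big(k+k^{1-\vartheta}\Big(\sum_i|a_i|^\theta\Big)^\vartheta\Big).\tag{5.3}$$
Take $\theta=2$ and use (4.4) and (4.8). The coefficients in blocks and at exceptional points need at most $C(J+J^{1-\vartheta}(\mu\lambda)^\vartheta)\le C\mu\lambda^{-\epsilon}$ bits, if $\vartheta$ is small enough.

The paths leading to $\mathcal K$ create at most $C\sum_{i\ge0}\min(\#\mathcal K,2^{-di}Y)\le C(\#\mathcal K)^{1-\vartheta}Y^\vartheta$ nodes. Apply (5.3) with $\theta=2\tau$ to the values on $\mathcal K$. By (4.5) and (4.10), and again for small $\vartheta$, these nodes and values need at most
$$C\min(Y,Z)^{1-\vartheta}(Y+Z)^\vartheta\le C\mu\bar\zeta^{\,\epsilon}$$
bits. All other nodes, including the roots, number at most $C\mu^{1/2}+CN(mn)^d$.

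It remains to choose the labels. Each retained edge cube of the segmentation, split or not, receives the step $\sigma_Q$ and the polynomials constructed in the proof of Theorem 3.2. All other labels are trivial. Appendix C proves the following bound.

**LEMMA 5.2.** *The labels of these edge cubes take at most $C(N+\log\mu)$ bits.*

By (4.6), the subband takes at most $C\mu(\lambda^{-\epsilon}+\bar\zeta^{\,\epsilon})+C\mu^{1/2}$ bits. Summing over the $O(\log\mu)$ subbands with (4.3) proves (5.2). □

## 6. Lower bounds.

Let $\mathcal E(R)$ be the infimum, over all encoders and decoders using at most $R$ bits, of the largest squared error on $\mathcal G(r,\tau)$.

**THEOREM 6.1.** *Let $d\ge2$, $r\ge1/(d-1)$, and $0<\tau\le\infty$. There is $c>0$ such that $\mathcal E(R)\ge cR^{-r}$ for large $R$. If $\tau\le1/(r+1)$, then for large $R$*
$$\mathcal E(R)\ge c\,R^{-r}(\log R)^{r+1},\tag{6.1}$$
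*and neither (4.2) nor (5.2) holds uniformly on the class. These conclusions for $\tau\le1/(r+1)$ already hold for unblurred images without discontinuities. If $r>1/(d-1)$, they also hold for unblurred images with one edge between fixed $\mathbf C^\infty$ pieces.*

*Proof of Theorem* 6.1. Let $(D,k)=(d,2)$, or $(D,k)=(d-1,1)$ in the last case. Fix a nonzero smooth bump $\chi\ge0$ with support in $(0,1)^D$, a small $\epsilon_0>0$, and a large integer $N$. On a dyadic cube of side $\ell$, use the rescaled bump multiplied by $\epsilon_0(N^{-r-1}\ell^{-D})^{1/k}$.

Take $J$ disjoint dyadic cubes in $[0,1)^D$, and let $v$ be the sum of any subset of their bumps. For $D=d$, set $f=v$. For $D=d-1$, set $f=u\mathbf 1_{\{z<v(y)\}}$, where $u$ is a fixed admissible smooth piece that equals a positive constant on $[0,1]^d$. The bumps chosen below have height at most $1$. In both cases, the squared distance between two images is then a constant times $N^{-r-1}$ times the Hamming distance between the subsets.

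For $J\ge8$, the Varshamov–Gilbert bound [17, Lemma 2.9] gives at least $2^{J/8}$ subsets at mutual distance at least $J/8$. If $J\ge8(R+1)$, two of the corresponding images share a code word. Provided all the images lie in the class, it follows that
$$\mathcal E(R)\ge cJN^{-r-1}.\tag{6.2}$$

For the first claim take $D=d$ and all $J=N=\ell^{-d}$ cubes of side $\ell$, with $N\asymp R$. The heights are of order $\epsilon_0\ell^\alpha$, so $|v|_{\alpha,\infty}\le C\epsilon_0$, and (6.2) applies.

For (6.1), take $N$ cubes of each dyadic side $\ell$ in the range
$$N^{-(r+1)/d}\le\ell\le(2N)^{-1/D}.$$
Their total volume is at most $1$, so they can be placed disjointly, starting with the largest. Since $(r+1)/d>1/D$, we have $J\asymp N\log N$. The lower bound on $\ell$ gives $\|v\|_\infty\le C\epsilon_0$. For $D=d-1$ it also bounds the Lipschitz constant by $C\epsilon_0$.

Put $a=Dr/k$ and $\theta=k/(r+1)$. The part $v_\ell$ of $v$ at side $\ell$ has support of measure at most $N\ell^D$, and
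$$(N^{-r-1}\ell^{-D})^{1/k}(N\ell^D)^{1/\theta}=\ell^a .$$
Consequently
$$\|\Delta_t^{\lfloor a\rfloor+1}v_\ell\|_\theta\le C\epsilon_0\,\ell^a\min(1,|t|/\ell)^{\lfloor a\rfloor+1}.$$
Raising to the power $\min(1,\theta)$ and summing over dyadic $\ell$ gives $|v|_{a,\theta}\le C\epsilon_0$. For small $\epsilon_0$, the images thus lie in $\mathcal G(r,\tau)$ when $\tau\le1/(r+1)$. Taking $N\asymp R/\log R$ in (6.2) proves (6.1), which excludes (5.2).

Suppose that (4.2) held for these images. Their wavelet coefficients are at most $C\delta^{d/2}(1+|x|)^{-1}$, so those above $T$ have indices in a fixed set of size $T^{-O(1)}$. Each block parameter, each index of a retained vector, and each coefficient rounded to a multiple of $T$ can therefore be written with $O(\log\mu)$ bits. This gives a code with $R\asymp\mu\log\mu$ and distortion $O(\mu^{-r})=O(R^{-r}(\log R)^r)$, contrary to (6.1). □

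## Appendix A. Proofs of lemmas for Theorem 3.2.

### A.1. Lemma 3.3: Energy at one scale.

*Proof of Lemma* 3.3. (a) Since $(d-1)r\ge1$, we have $2\tau\alpha>dr/(r+1)\ge1$. Let $k=\lfloor\alpha\rfloor+1$. As $u_\omega$ is bounded and $\tau\le1$, for $|t|\le1$
$$\|\Delta_t^ku_\omega\|^2\le C\|\Delta_t^ku_\omega\|_{2\tau}^{2\tau}\le C|t|.$$
The bound $C|t|$ is trivial for $|t|>1$. The $\mathbf L^2$ moduli of smoothness $w_k$ satisfy Marchaud's inequality $w_1(t)\le Ct\int_t^\infty w_k(x)x^{-2}dx$. Hence $\|\Delta_tu_\omega\|^2\le C|t|$.

The points of $[-3,3]^d$ within distance $|t|\le1$ of an edge have measure at most $C|t|$. Thus $\|\Delta_t\tilde f\|^2\le C|t|$ as well. The average of $|e^{it\cdot\xi}-1|^2$ over $|t|\le\delta$ is at least $C^{-1}\min(1,|\delta\xi|^2)$. Plancherel's formula now gives (a).

(b) Let $\xi_z$ be the frequency dual to $z$. The weight defining $\|g\|_{(\delta)}$ is at most $\min(1,|\delta\xi_z|^{-2})$. For fixed $y$, the Fourier transform of $g(y,\cdot)$ is bounded by $a(y)$ and has squared norm at most $2\pi a(y)$. Plancherel's formula in $y$ yields
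$$\|g\|_{(\delta)}^2\le C\int\min\big(a(y),a(y)^2/\delta\big)\,dy\le C\delta^{1-q}\int a(y)^q\,dy.\qquad\square$$

### A.2. Lemma 3.4: Discretization of the kernel.

*Proof of Lemma* 3.4. Applying the Sobolev embedding $H^d\subset\mathbf L^\infty$ on each unit cube and rescaling gives the sampling inequality
$$\delta^d\sum_{x\in\delta\mathbb Z^d}|F(x)|^2\le C\int|\hat F(\xi)|^2(1+|\delta\xi|)^{2d}\,d\xi.\tag{A.1}$$
The function $\hat\Phi=-|\xi|^2\hat\varphi$ has no zero on the support of $\hat\psi$. We may therefore write $K=\Phi_\delta\star K_1$ with $\hat K_1=\hat K/\hat\Phi(\delta\,\cdot)$. Since $\delta\le\rho$, the real Schwartz function $K_1$ also satisfies (3.3).

Let $K^\flat$ be the measure with mass $(\delta/m)^dK_1(t)$ at each $t\in(\delta/m)\mathbb Z^d$. By Poisson's formula,
$$\widehat{K^\flat}(\xi)=\sum_{l\in\mathbb Z^d}\hat K_1(\xi+2\pi ml/\delta).$$
The terms have disjoint supports because $m\ge4$. Thus $\widehat{K^\flat}$ satisfies the derivative bounds in (3.3), and it equals $\hat K_1$ for $|\delta\xi|_\infty\le\pi m$.

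Take a real smooth $\chi$, supported in $[-\frac12,\frac12]^d$ and equal to $1$ near $0$. Put $K^\sharp=\chi(\cdot/(m\rho))K^\flat$. Then
$$\widehat{K^\sharp}(\xi)=(2\pi)^{-d}\int\widehat{K^\flat}\big(\xi-w/(m\rho)\big)\hat\chi(w)\,dw.$$
The function $(2\pi)^{-d}\hat\chi$ has integral one, and its other moments vanish. Taylor's formula gives $|\widehat{K^\sharp}-\widehat{K^\flat}|\le C_Bn^{-\alpha}m^{-B}$. For all $\xi$ we conclude that
$$|\hat K_1|+|\widehat{K^\sharp}|\le Cn^{-\alpha},\qquad|\widehat{K^\sharp}-\hat K_1|\le C_Bn^{-\alpha}m^{-B}(1+|\delta\xi|)^B .$$
Insert these bounds in (A.1), and use
$$|\hat\Phi(\xi)|^2(1+|\xi|)^{2B+2d}\le C_B\min(|\xi|^2,|\xi|^{-2}).$$
Both norm estimates follow. The last assertion holds because $\Phi_\delta\star K^\sharp$ is supported in $[-m\rho,m\rho]^d$. □

## Appendix B. Proofs of lemmas for Theorem 4.1.

### B.1. Local polynomial approximation.

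Let $v$ be bounded and compactly supported on $\mathbb R^D$, with $|v|_{a,\theta}\le A$ and $0<\theta<\infty$. We use the classical Whitney–Jackson estimate (see [6]). On every grid of cubes of side $\ell$ there is a piecewise polynomial $v_0$, of degree at most $\lfloor a\rfloor$ in each variable, with $\|v-v_0\|_\theta\le CA\ell^a$.

Suppose that $Da\le p_*$, that $\max(1,\theta)\le w<\infty$, and that $a'=a-D/\theta+D/w>0$. Then, summing over the cells of the grid,
$$\sum_IE_w(v,I)^\theta\le C\ell^{a'\theta}.\tag{B.1}$$
To check this, let $v_i$ be the approximation on the $i$th dyadic refinement, and put $[g]=(\sum_I\|g\|_{\mathbf L^w(I)}^\theta)^{1/\theta}$. Equivalence of norms on polynomials and the inequality $\theta\le w$ give
$$[v_{i+1}-v_i]\le C(2^{-i}\ell)^{D/w-D/\theta}\|v_{i+1}-v_i\|_\theta\le C(2^{-i}\ell)^{a'} .$$
The functional $[\,\cdot\,]^{\min(1,\theta)}$ is subadditive, and $v_i\to v$ almost everywhere. Fatou's lemma gives $[v-v_0]\le C\ell^{a'}$, which proves (B.1).

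Every cube of side $\ell'$ with sides parallel to the axes lies in a closed cell of one of $2^D$ shifted grids of side $2\ell'$. Apply this to the cubes $3Q$ and $I_{Q,\gamma}$, for dyadic $Q$ of a fixed side $\ell\le1$. A cell contains boundedly many cubes $3Q$. Since $c_\gamma$ is Lipschitz, a cell also contains $I_{Q,\gamma}$ for only boundedly many $Q$ with $3Q\cap\mathcal C_\gamma\ne\emptyset$. Taking $(\theta,w)=(2\tau,2)$ and $(\theta,w)=(\tau,q)$ in (B.1), we obtain
$$\sum_QE_2(u_\omega,3Q)^{2\tau}\le C\ell^{d\kappa},\qquad\sum_{Q:\ 3Q\cap\mathcal C_\gamma\ne\emptyset}E_q(c_\gamma,I_{Q,\gamma})^\tau\le C\ell^{(d-1)\kappa'}.\tag{B.2}$$

### B.2. Lemma 4.2: Size of the segmentation.

*Proof of Lemma* 4.2. The counting follows the method of [1, 4]. Put $\ell_0=N^{-1/(d-1)}$ and $\eta=N^{-rq-1}$. There are at most $C\ell^{1-d}$ edge cubes of side $\ell$, and hence at most $CN$ of side greater than $\ell_0$.

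If $e(Q)>\eta$, one of the terms defining $e(Q)$ exceeds $\eta/(G+2^G)$. Apply Chebyshev's inequality to (B.2) and sum over dyadic $\ell\le\ell_0$. The number of such cubes is at most
$$C\eta^{-\tau}\ell_0^{d\kappa}+C\eta^{-\tau/q}\ell_0^{(d-1)\kappa'}=CN^{1+r\tau(q-1)-\kappa/(d-1)}+CN.$$
By (3.2), this is at most $CN$. □

### B.3. Lemma 4.3: Wavelet coefficients of the blurred pieces.

*Proof of Lemma* 4.3. Let $S,S'$ range over the dyadic cubes of side $\rho$. For any kernel satisfying (3.3), the associated operator $W$ obeys
$$\|Wg\|_{\ell^2(S)}\le C_B\,n^{-\alpha}\sum_{S'}\big(1+|x_S-x_{S'}|/\rho\big)^{-B}\|g\|_{\mathbf L^2(S')}.\tag{B.3}$$
It suffices to prove this for $g$ supported in one cube $S'$. By the binomial formula, $((x-x_{S'})/\rho)^\nu\,(g\star K)(x)$ is a fixed linear combination of the functions
$$\big[((\cdot-x_{S'})/\rho)^{\nu-\nu'}g\big]\star\big[(\cdot/\rho)^{\nu'}K\big],\qquad\nu'\le\nu.$$
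By (3.3), each has spectrum in $\delta^{-1}\Xi$ and norm at most $C_\nu n^{-\alpha}\|g\|$. Applying (A.1) for $|\nu|\le\lceil B\rceil$ gives (B.3).

In (b), only pairs with $|x_S-x_{S'}|\ge X/4$ contribute. Young's inequality bounds the $\ell^2$ norm of the tail by $C_Bn^{-\alpha}(\rho/X)^{B-d}\|g\|$. For $B\ge d+\alpha$ we have $n^{-\alpha}\rho^{B-d}\le\delta^\alpha$. Since $B$ is arbitrary, (b) follows.

Part (a) is a single-scale estimate of the kind used in Miyachi's multiplier theorem [15]. Let $\Psi=(\nabla^2)^{p_*}\varphi$, $\Psi_\delta=\delta^{-d}\Psi(\cdot/\delta)$, and $U=u_\omega\star\Psi_\delta$. Convolution with $\Psi_\delta$ annihilates polynomials of degree at most $p_*$. Hence $\|U\|_{\mathbf L^2(Q)}\le CE_2(u_\omega,3Q)$ for $Q$ of side $\delta$. By (B.2) and $\tau\le1$,
$$\sum_{S'}\|U\|_{\mathbf L^2(S')}^{2\tau}\le\sum_Q\|U\|_{\mathbf L^2(Q)}^{2\tau}\le C\delta^{d\kappa}.$$
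As in Appendix A.2, $K=\Psi_\delta\star K_2$ for a kernel $K_2$ satisfying (3.3). Apply (B.3) to $K_2$ and $U$. For large $B$, convolution with $(1+|l|)^{-B}$ is bounded on $\ell^{2\tau}(\mathbb Z^d)$. Each $S$ contains $n^d$ lattice points, so Hölder's inequality gives
$$\sum_x|Wu_\omega(x)|^{2\tau}\le n^{d(1-\tau)}\sum_S\|Wu_\omega\|_{\ell^2(S)}^{2\tau}\le Cn^{d(1-\tau)-2\tau\alpha}\delta^{d\kappa}.$$
The exponent of $n$ equals $-d\kappa<0$. □

## Appendix C. Proof of the lemma for Theorem 5.1.

*Proof of Lemma* 5.2. At most $6^d$ roots are edge cubes, and each takes $O(\log\mu)$ bits. Let $Q$ be another retained edge cube, with side $\ell$ and parent $Q'$. Then $3Q\subset3Q'$ and $I_{Q,\gamma}\subset I_{Q',\gamma}$. Also $1\le\sigma_Q/\sigma_{Q'}\le C$, so the step takes $O(1)$ bits. Polynomials equal to $\pm1$ take $O(1)$ bits as well.

If $\mathcal C_\gamma$ meets $3Q$, both $c_{Q,\gamma}$ and $c_{Q',\gamma}$ are within $e(Q')^{1/q}$ of $c_\gamma$ in $\mathbf L^q(I_{Q,\gamma})$. Therefore
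$$|c_{Q,\gamma}-c_{Q',\gamma}|\le C(\ell^{1-d}e(Q'))^{1/q}\quad\text{on }I_{Q,\gamma}.$$
The local coefficients of $\pi_\gamma-\pi'_\gamma$ are thus bounded by $C(\ell^{1-d}e(Q'))^{1/q}+C\sigma_Q$. They are also bounded by $C$, which covers the case $\sigma_Q=1$. The entries of (5.1) are consequently at most $C(1+e(Q')/\eta)$, and the label of $Q$ takes at most $C\log(2+e(Q')/\eta)$ bits.

We always have $e(Q')\le C$. Applying Lemma 4.2 with a small multiple of $k$ in place of $N$ shows that the $k$th largest value of $e$ over edge cubes is at most $Ck^{-rq-1}$. There are at most $CN$ parents, each with $2^d$ children, and $\eta=N^{-rq-1}$. The labels below the roots therefore take at most
$$C\sum_{k\le CN}\log\big(2+C(N/k)^{rq+1}\big)\le CN$$
bits. □
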